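# Universality of the Relaxed Subgradient Projection Method with Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsmooth convex function, the explicit discretization of the continuous gradient projection method is a relaxed subgradient projection algorithm. We ask which dynamics it follows when the time step vanishes and the stepsize inside the projection stays fixed. Let the constraint set be closed, convex and not affine, with nonempty relative interior and dimension greater than $N$. We prove that every smooth scalar differential equation of order $N$, restricted to a bounded part of its phase space, is followed by the algorithm for a suitable strongly convex objective, provided that extreme subgradients are used. If the dimension exceeds $2m+1$, every smooth flow without rest points on a compact $m$-manifold occurs as a local attractor. In finite dimension, bounded iterates approach the minimizers for all convex objectives if and only if the constraint set is affine or an interval. For Lipschitz objectives, we find the exact worst-case error floor and, in infinite dimension, all the parameter sequences that guarantee weak convergence.

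**Key Words.** Gradient projection methods, subgradient methods, relaxation, differential inclusions, sliding modes, attractors.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. The dimension of $C$ and its relative interior $\operatorname{ri}C$ refer to its closed affine hull. Given a continuous convex function $\phi:H\to\mathbb R$, we set $S=\operatorname{argmin}_C\phi$.

The continuous gradient projection method is the system

$$\text{(CGP)}\qquad \dot x(t)+x(t)\in P_C[x(t)-\mu\,\partial\phi(x(t))],\qquad x(0)\in C,\quad \mu>0 .$$

For smooth $\phi$, it was studied by Antipin (Ref. 1) and Bolte (Ref. 2); see Refs. 3–4 for extensions. Bolte also treated nonsmooth functions. If $H$ is finite-dimensional and $\phi$ is bounded from below, then for every $\mu>0$ there is a global solution, which converges to a point of $S$ when $S\ne\emptyset$ (Ref. 2, Theorem 6.1). As an implementation, Remark 6.1 of that paper proposes the explicit scheme

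$$\text{(RSP)}\qquad x_{k+1}=(1-\lambda_k)x_k+\lambda_kP_C(x_k-\mu_kg_k),\qquad g_k\in\partial\phi(x_k),\quad x_0\in C,$$

and leaves its study for later work. Here (RSP) stands for relaxed subgradient projection, $\lambda_k\in\,]0,1]$ is the time step, and $\mu_k>0$ is the stepsize. For $\lambda_k=1$, one recovers the method analyzed by Alber, Iusem, and Solodov (Ref. 5).

Since (CGP) needs no restriction on $\mu$, it is natural to keep $\mu_k=\mu$ and to require only that

$$\lambda_k\to0,\qquad \sum_k\lambda_k=+\infty . \tag{1}$$

This leads to our question: *which differential equation does (RSP) solve as the time step tends to zero?*

If $\nabla\phi$ is locally Lipschitz, the answer is (CGP). At a kink of $\phi$, however, the iterates cross the kink again and again. The scheme then averages projections, whereas (CGP) projects an average. We show that this discrepancy can produce *any* smooth scalar differential equation, on *any* non-affine constraint set of sufficient dimension with nonempty relative interior. A strongly convex function with a single kink is enough. For instance, in a three-dimensional ball or cube, the iterates can accumulate on a whole closed curve that avoids the minimizer.

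In these examples $g_k$ is always an extreme point of $\partial\phi(x_k)$; we call such sequences *extremal*. This is what one gets by differentiating an active piece of a maximum. In finite dimension, the convention plays no role in our main construction for almost every admissible initial point.

It is known that applying a nonlinear map to oscillating subgradients can prevent convergence to a minimizer. Counterexamples were given by Nesterov (Ref. 6) for the conditional gradient method and by Karimireddy et al. (Ref. 7) for the sign method. For nonconvex functions, Daniilidis and Drusvyatskiy (Ref. 8) found periodic subgradient orbits, and Li (Ref. 9) found an attraction of the discrete method that is absent from the flow. Universality theorems exist for potential wells (Tao, Ref. 10) and for learning in games (Andrade, Frongillo, and Piliouras, Ref. 11). We know of no such theorem for a convex minimization algorithm with exact subgradients and vanishing time steps.

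Section 2 determines what (RSP) does guarantee. Section 3 contains the realization theorem. In Section 4, we apply it to flows on compact manifolds and classify the constraint sets on which the scheme is reliable.

## 2. Convergence Results for Lipschitz Functions

Set

$$v_k=P_C(x_k-\mu_kg_k)-x_k,\qquad \gamma_k=\lambda_k\mu_k .$$

Let $\phi$ be $G$-Lipschitz, so that $|v_k|\le\mu_kG$. For $z\in C$, the projection inequality $\langle v_k+\mu_kg_k,\,x_k+v_k-z\rangle\le0$ gives

$$\langle v_k,x_k-z\rangle\le-\mu_k[\phi(x_k)-\phi(z)]+\mu_kG|v_k|-|v_k|^2 .$$

Expanding $|x_k+\lambda_kv_k-z|^2$ and maximizing in $|v_k|$, we obtain

$$|x_{k+1}-z|^2\le|x_k-z|^2-2\gamma_k[\phi(x_k)-\phi(z)]+\frac{\gamma_k\mu_kG^2}{2-\lambda_k}. \tag{2}$$

### 2.1. Admissible Parameters

**Theorem 2.1.** Let $H$ be infinite-dimensional, and fix the sequences $\lambda_k,\mu_k$. The following properties are equivalent:

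(i) For every $C$ and every Lipschitz convex $\phi$ with $S\neq\emptyset$, every sequence generated by (RSP) converges weakly to a point of $S$.

(ii) $\sum_k\gamma_k=+\infty$ and $\sum_k\gamma_k\min(1,\mu_k)<+\infty$.

Thus, square summability of the effective step $\gamma_k$ is not enough. The choice $\mu_k=1/\log k$, $\lambda_k=(\log k)/k$ for large $k$ fails, although $\gamma_k=1/k$.

**Proof.** Assume (ii); the argument follows Ref. 5. Note that $\sum\gamma_k^2<+\infty$. Fix $z\in S$, and set $D_k=|x_k-z|^2$ and $\Delta_k=\phi(x_k)-\phi(z)\le G\sqrt{D_k}$. We use (2) when $\mu_k\le1$, and $\sqrt{D_{k+1}}\le\sqrt{D_k}+G\gamma_k$ when $\mu_k>1$. In both cases,

$$D_{k+1}\le D_k-2\gamma_k\Delta_k+\varepsilon_k(1+D_k),$$

with $\varepsilon_k\ge0$ summable. Hence $D_k$ converges and $\sum\gamma_k\Delta_k<+\infty$. Since

$$|\Delta_{k+1}^2-\Delta_k^2|\le2G^2\gamma_k\Delta_k+G^4\gamma_k^2,$$

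the sequence $\Delta_k$ converges, necessarily to zero. So all weak cluster points lie in $S$, and $|x_k-z|$ converges for each $z\in S$. By the Opial lemma (Ref. 12), these two facts imply (i).

Conversely, if $\sum\gamma_k<+\infty$, then (i) fails for $C=H$, $\phi=|\cdot|$, and $|x_0|>\sum\gamma_k$.

Assume now that the second series in (ii) diverges. We use a new coordinate at each step, as in Ref. 13, together with tilted constraints. Take an orthonormal family $e,e_0,e_1,\dots$. Define $p_0=1$ and

$$\beta_k=\min\Big(1,\frac{\mu_k}{2p_k}\Big),\qquad \pi_k=p_k+\frac{\beta_k(\mu_k-\beta_kp_k)}{1+\beta_k^2},\qquad p_{k+1}=p_k+\lambda_k(\pi_k-p_k).$$

Then $p_{k+1}-p_k\ge\gamma_k\beta_k/4$. If $p_k$ were bounded, the second series would converge; thus $p_k\to+\infty$.

Choose a strictly decreasing, square-summable sequence with $0<a_j\le\lambda_j\beta_j$, and set

$$C=\{x:\ \langle x,e_j\rangle\le\beta_j\langle x,e\rangle\ \ \forall j\},\qquad \phi(x)=\sup_j\,(a_j-\langle x,e_j\rangle)_+ .$$

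The function $\phi$ is $1$-Lipschitz and vanishes at $e+\sum a_je_j\in C$. We claim that $x_0=e$ generates

$$x_k=p_ke+\sum_{j<k}\lambda_j\beta_j\pi_je_j .$$

Near this point, $\phi=a_k-\langle\cdot,e_k\rangle$, so $g_k=-e_k$. Projecting $x_k+\mu_ke_k$ onto the $k$th half-space changes its coordinates along $e$ and $e_k$ to $\pi_k$ and $\beta_k\pi_k$. Since $\pi_k\ge p_k$, the resulting point satisfies all the other constraints, so it is the projection onto $C$. The claim follows by induction, and $x_k$ is unbounded. $\square$

### 2.2. Constant Stepsize

From now on, $\mu_k=\mu$. The next result shows that relaxation can at best halve the classical error floor $\mu G^2/2$.

**Theorem 2.2.** Assume that $\lambda_k\to\lambda\in[0,1]$ and $\sum\lambda_k=+\infty$.

(i) If $\phi$ is $G$-Lipschitz, then

$$\limsup_{n\to+\infty}\ \frac{\sum_{k\le n}\lambda_k\phi(x_k)}{\sum_{k\le n}\lambda_k}\le\inf_C\phi+\frac{\mu G^2}{4-2\lambda}.$$

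(ii) If $\lambda=0$, or if $\lambda_k$ is constant, the factor $1/(4-2\lambda)$ cannot be reduced, even for polyhedral functions on triangles. For $\lambda=0$, the examples are such that every extremal sequence, from every initial point, converges to the same nonoptimal point.

We shall use the following elementary fact several times.

**Lemma 2.1.** Assume (1), and let $w_k\ge0$ satisfy $\limsup(w_{k+1}-w_k)\le0$. Suppose that for each $\varepsilon>0$ there is $a>0$ such that $w_{k+1}\le w_k-a\lambda_k$ for all large $k$ with $w_k\ge\varepsilon$. Then $w_k\to0$.

Indeed, $w_k<\varepsilon$ infinitely often, and $w_k\le2\varepsilon$ from a sufficiently late such index on.

**Proof of Theorem 2.2.** Summing (2) gives (i). For (ii), a dilation allows us to take $\mu=1$. Let $\beta>0$, $\kappa=(1-\lambda)/(2-\lambda)$, and

$$C=\{(p,q):\ |q|\le\beta p\le1/2\},\qquad \phi(p,q)=|q|+\kappa\beta p .$$

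Here $\min_C\phi=0$, and $G^2=1+\kappa^2\beta^2$ tends to $1$ as $\beta\to0$. Write

$$P=\beta p,\qquad r=|q|,\qquad \omega=\beta^2/(1+\beta^2),\qquad Q=(1-\omega)P+\omega(1-\kappa-r).$$

An extreme subgradient is $g=(\kappa\beta,s)$, with $s=\pm1$ and $sq=r$. Since $1-r\ge P$, the point $(p,q)-g$ lies beyond the line $-sq=\beta p$. Its projection onto that line is $(Q/\beta,-sQ)$, which is the projection onto $C$ whenever $Q\in[0,1/2]$. In that case,

$$P_{k+1}=(1-\lambda_k)P_k+\lambda_kQ_k,\qquad q_{k+1}=s_k[(1-\lambda_k)r_k-\lambda_kQ_k].$$

If $\lambda=0$, then $\kappa=1/2$ and $Q\in[0,1/2]$ on the whole of $C$. We have

$$r_{k+1}\le\max\{(1-\lambda_k)r_k,\lambda_k/2\},\qquad |P_{k+1}-\tfrac12|\le(1-\omega\lambda_k)|P_k-\tfrac12|+\omega\lambda_kr_k .$$

Lemma 2.1 gives first $r_k\to0$ and then $P_k\to1/2$. Hence $\phi(x_k)\to1/4$.

If $\lambda_k\equiv\lambda>0$, take $P=1/2$ and $r=\lambda/(4-2\lambda)$. Then $Q=1/2$, and the points $(1/(2\beta),\pm r)$ form a cycle on which $\phi=1/(4-2\lambda)$. $\square$

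## 3. Realization of Differential Equations

Let $N\ge1$ and $f\in C^\infty(\mathbb R^N)$. Consider the equation

$$\text{(E)}\qquad u^{(N)}=f(u,\dot u,\dots,u^{(N-1)}),$$

which we write as $\dot\eta=V(\eta)$, with $\eta=(u,\dots,u^{(N-1)})$.

A nonempty compact set $\Lambda\subset\mathbb R^N$ is called an *attractor* if there is a smooth function $L\ge0$ near $\Lambda$ that vanishes exactly on $\Lambda$ and satisfies $\langle\nabla L,V\rangle<0$ elsewhere. Such a set is forward invariant. Every compact asymptotically stable invariant set is an attractor in this sense (Wilson, Ref. 14).

We set $t_k=\lambda_0+\dots+\lambda_{k-1}$ and consider the following hypothesis:

$(\mathscr H_N)$ $\quad C$ is not an affine subspace, $\operatorname{ri}C\ne\emptyset$, and $\dim C\ge N+1$.

**Theorem 3.1.** Assume $(\mathscr H_N)$. Let $\mu>0$, and let $B\subset\mathbb R^N$ be a closed ball. There exist a continuous strongly convex function $\phi:H\to\mathbb R$, of class $C^\infty$ outside a smooth hypersurface $\Sigma$, and a smooth embedding $\Theta:B\to\Sigma\cap\operatorname{ri}C$, with the following properties:

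(i) The minimizer of $\phi$ over $C$ does not belong to $\Theta(B)$.

(ii) For each $T>0$, there are $K_T,\bar\lambda>0$ as follows. Let $\eta:[0,T]\to B$ solve (E). If $\lambda_k\le\lambda\le\bar\lambda$ for all $k$ and $|x_0-\Theta(\eta(0))|\le\lambda$, then every extremal sequence satisfies

$$|x_k-\Theta(\eta(t_k))|\le K_T\lambda,\qquad\text{whenever } t_k\le T.$$

(iii) For each attractor $\Lambda\subset\operatorname{int}B$, there are a neighborhood $W$ of $\Theta(\Lambda)$ and $\bar\lambda>0$ as follows. If $x_0\in W\cap C$, $\lambda_k\le\bar\lambda$, and (1) holds, then every extremal sequence is relatively compact. Its set of cluster points is $\Theta(\Lambda')$, where $\Lambda'$ is a nonempty, compact, forward invariant subset of $\Lambda$.

(iv) Let $H$ be finite-dimensional, and fix $(\lambda_k)$. For almost every $x_0\in C$ allowed in (ii) or (iii), with respect to Lebesgue measure on $\operatorname{aff}C$, none of the iterates concerned lies on $\Sigma$.

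Two ideas drive the proof. On one side of $\Sigma$, the gradient step always lands on the same point outside $C$, so that the shape of $C$ becomes irrelevant. Moreover, $\Sigma$ is curved in such a way that the averaged motion along it is a system of Bernoulli equations, which can be linearized exactly. We begin with a classical normal form from linear control theory.

**Lemma 3.1.** There is a linear isomorphism $\xi=J\eta$, independent of $f$, that transforms (E) into

$$\dot\xi_j=-(j+1)\xi_j+U(\xi),\qquad j=1,\dots,N. \tag{3}$$

The correspondence $f\mapsto U$ is a bijection of $C^\infty(\mathbb R^N)$.

**Proof.** Let $\chi(\zeta)=\prod_{j=1}^N(\zeta+j+1)$ and $\chi_j(\zeta)=\chi(\zeta)/(\zeta+j+1)$. The $\chi_j$ form a basis of the polynomials of degree less than $N$. Hence $\xi_j=\chi_j(d/dt)u$ defines an isomorphism $J$. For every $j$,

$$\dot\xi_j+(j+1)\xi_j=\chi(d/dt)u=u^{(N)}+l(\eta),$$

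where $l$ is a fixed linear form. Take $U(J\eta)=f(\eta)+l(\eta)$. $\square$

**Proof of Theorem 3.1.** Replacing $\phi$ by $\phi/\mu$ at the end, we may take $\mu=1$.

**(a) Coordinates.** Pick $z_0\notin C$ in the closed affine hull of $C$, and translate so that $P_C(z_0)=0$. Pick $z_1\in\operatorname{ri}C$ outside the line $\mathbb Rz_0$; then $\langle z_0,z_1\rangle<0$. Let $E$ be an $(N+1)$-dimensional subspace of the hull containing $z_0$ and $z_1$. We write

$$x=(p,q,r)\in\mathbb R^N\times\mathbb R\times E^\perp,$$

with orthonormal coordinates on $E$ chosen so that

$$z_0=(0,-d,0),\qquad z_1=(\rho\mathbf 1,q_1,0),\qquad d,\rho,q_1>0,$$

where $\mathbf 1=(1,\dots,1)$. Set $c_0=d+q_1$ and $p^\circ=(\rho/2)\mathbf 1$.

**(b) The Hypersurface.** Choose a smooth function $b(p)=\sum_jb_j(p_j)$ on $\mathbb R^N$, with $b_j''>0$ everywhere, such that

$$b(p^\circ)=\frac{q_1}2,\qquad b_j'(p_j)=-\frac{\rho}{c_0}\Big(\frac{2p_j}{\rho}\Big)^{-j}\quad\text{for }\ \frac\rho4\le p_j\le\rho .$$

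Define

$$y=b(p)-q,\qquad \Sigma=\{y=0\},\qquad h(p)=b(p)-\langle\nabla b(p),p\rangle .$$

Observe that $z_1/2\in\Sigma\cap\operatorname{ri}C$ and that $h(p^\circ)=q_1/2+N\rho^2/(2c_0)>0$.

**(c) Encoding the Equation.** Let $B_i$, $i=1,2,3$, be the ball $B$ with its radius increased by $i$. For small $\varepsilon>0$, define a diffeomorphism $\eta\mapsto p(\eta)$ on $B_3$ by

$$(2p_j/\rho)^{j+1}=1+\varepsilon(j+1)\xi_j,\qquad \xi=J\eta. \tag{4}$$

Set $D_i=p(B_i)$ and $\Theta(\eta)=(p(\eta),b(p(\eta)),0)$. On $D_3$, define

$$\sigma=\frac{c_0}{2}\,[1+\varepsilon U(\xi)],\qquad \theta=\frac{\sigma(1+|\nabla b|^2)-h}{d},\qquad \tilde c=\frac\sigma\theta,\qquad Z_0=(-\tilde c\,\nabla b,\ \tilde c-d,\ 0). \tag{5}$$

As $\varepsilon\to0$, we have, uniformly on $D_3$,

$$p\to p^\circ,\qquad\theta\to1/2,\qquad \tilde c\to c_0,\qquad Z_0\to z_1 .$$

Since $z_0$ and $z_1$ are linearly independent, $z_1/2$ is not on the segment $[z_0,z_1]$. We can therefore fix $\varepsilon$ so small that, on $D_3$, we have $\rho/4<p_j<\rho$ and

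$$h>0,\quad \tfrac13<\theta<\tfrac23,\quad \tilde c>0,\quad Z_0\in\operatorname{ri}C,\quad (p,b(p),0)\in\operatorname{ri}C\setminus[z_0,Z_0]. \tag{6}$$

We claim that (4) transforms (E) into

$$\dot p=-p-\sigma(p)\nabla b(p). \tag{7}$$

Indeed, with $\pi_j=2p_j/\rho$, equation (7) reads $\dot\pi_j=-\pi_j+(1+\varepsilon U)\pi_j^{-j}$. By (4),

$$\varepsilon\dot\xi_j=\pi_j^{\,j}\dot\pi_j=-\varepsilon(j+1)\xi_j+\varepsilon U,$$

which is (3).

**(d) The Objective.** Let $c$ be a smooth positive function on $\mathbb R^N$, equal to $\tilde c$ on $D_2$ and to $c_0$ outside $D_3$. Choose $M>0$ so large that, on $\mathbb R^N$,

$$M\nabla^2b+\nabla^2c\succeq0,\qquad M\ge2|\nabla c|^2 .$$

This is possible because $\nabla^2b\succ0$ and $c-c_0$ has compact support. Define

$$\phi(x)=\tfrac12|x-z_0|^2+c(p)\,y_++\tfrac M2\,y_+^2 .$$

Set $\phi_0=\frac12|x-z_0|^2$ and $\phi_1=\phi_0+cy+\frac M2y^2$. For $w\in H$,

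$$\langle\nabla^2\phi_1w,w\rangle=|w|^2+\big\langle[c\nabla^2b+y(M\nabla^2b+\nabla^2c)]w,w\big\rangle+2\langle\nabla c,w\rangle\langle\nabla y,w\rangle+M\langle\nabla y,w\rangle^2 .$$

The last two terms add up to at least $-|\nabla c|^2|w|^2/M$. Hence $\nabla^2\phi_1\succeq\frac12I$ on $\{y\ge0\}$.

Near each point of $\Sigma$, we have $\phi=\max(\phi_0,\phi_1)$, because $c>0$, and both Hessians are at least $\frac14I$. Thus $\phi-\frac18|x|^2$ is locally convex, and therefore convex. On $\Sigma$, the subdifferential of $\phi$ is the segment $[\nabla\phi_0,\nabla\phi_1]$.

The two possible gradient steps are

$$x-\nabla\phi_0(x)=z_0,\qquad x-\nabla\phi_1(x)=Z(p,y):=\big(-(c+My)\nabla b-y\nabla c,\ c+My-d,\ 0\big).$$

Note that $Z(p,0)=Z_0$ on $D_2$. At $x\in\Theta(B)$, we therefore have $\partial\phi(x)=x-[z_0,Z_0]\subset E$. Since $x\in\operatorname{ri}C$, optimality would force $0\in\partial\phi(x)$, which (6) excludes. This proves (i).

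**(e) One Step of the Scheme.** The following computation is a discrete form of Filippov's sliding motion (Ref. 15). If $p\in D_2$ and $|y|$ is small, then $Z(p,y)\in C$ by (6). Since $P_C(z_0)=0$, an extremal step has the direction

$$v=sZ(p,y)-x,\qquad s\in\{0,1\},$$

where $s=0$ requires $y\le0$ and $s=1$ requires $y\ge0$. From (5), we have $c(1+|\nabla b|^2)-d=h/\theta$. The derivatives of $p$ and $y$ in the direction $v$ are thus

$$Dp\cdot v=-p-sc\nabla b+O(|y|),\qquad Dy\cdot v=h\,(1-s/\theta)+O(|y|). \tag{8}$$

To remove the dependence on $s$, introduce

$$\hat p=p-\frac{\sigma y}{h}\,\nabla b .$$

Since $\sigma/\theta=c$, the terms containing $s$ cancel:

$$D\hat p\cdot v=-p-\sigma\nabla b+O(|y|). \tag{9}$$

The map $(p,y)\mapsto(\hat p,y)$ is the identity on $\{y=0\}$ and has an invertible differential there. It is therefore a diffeomorphism near $D_2\times\{0\}$. Defining $\eta$ by $p(\eta)=\hat p$, we obtain smooth coordinates $(\eta,y,r)$ in which $\Theta(\eta)$ is the point $(\eta,0,0)$. By (7) and (9),

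$$D\eta\cdot v=V(\eta)+O(|y|).$$

We now apply Taylor's formula. There are $\delta,\lambda_*,a,K>0$, with $K\lambda_*\le\delta$, such that, if $\eta_k\in B_1$, $|y_k|\le\delta$, and $\lambda_k\le\lambda_*$, then $x_{k+1}$ lies in the coordinate domain and

$$|\eta_{k+1}-\eta_k-\lambda_kV(\eta_k)|\le K\lambda_k(|y_k|+\lambda_k), \tag{10}$$

$$|y_{k+1}|\le\max\{|y_k|-a\lambda_k,\ K\lambda_k\},\qquad r_{k+1}=(1-\lambda_k)r_k. \tag{11}$$

To check the estimate on $y_{k+1}$, observe from (6) and (8) that $(y_{k+1}-y_k)/\lambda_k$ belongs to $[a,K]$ if $s=0$ and to $[-K,-a]$ if $s=1$. So either $|y_k|$ decreases by at least $a\lambda_k$, or the step crosses $\Sigma$ and ends with $|y_{k+1}|\le K\lambda_k$.

**(f) Finite Horizon.** Under the assumptions of (ii), the quantities $|y_0|$, $|r_0|$, and $|\eta_0-\eta(0)|$ are $O(\lambda)$. As long as $\eta_k\in B_1$, (11) gives $|y_k|+|r_k|=O(\lambda)$. Then (10) yields

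$$|\eta_{k+1}-\eta(t_{k+1})|\le(1+K'\lambda_k)\,|\eta_k-\eta(t_k)|+K'\lambda_k\lambda,$$

for some constant $K'$. By the discrete Gronwall lemma, $|\eta_k-\eta(t_k)|=O(\lambda)$ for $t_k\le T$. For small $\lambda$, this keeps $\eta_k$ in $B_1$, and (ii) follows.

**(g) Attractors.** We argue as is usual in stochastic approximation (Benaïm, Ref. 16). Take a compact neighborhood $\mathcal N\subset B$ of $\Lambda$ in the domain of $L$, and take $0<\ell<\min_{\partial\mathcal N}L$. Set $\mathcal N_\ell=\{\eta\in\mathcal N:L(\eta)\le\ell\}$.

If $\eta_k\in\mathcal N_\ell$, $|y_k|\le\delta$, and $\lambda_k$ is small, then $\eta_{k+1}\in\mathcal N$, and (10) gives

$$L(\eta_{k+1})\le L(\eta_k)+\lambda_k\big[\langle\nabla L,V\rangle(\eta_k)+O(|y_k|+\lambda_k)\big]. \tag{12}$$

Choose $\delta'\le\delta$ and $\bar\lambda\le\delta'/K$ small. When $|y_k|\le\delta'$ and $\lambda_k\le\bar\lambda$, the bracket is then negative if $L(\eta_k)\in[\ell/2,\ell]$, while $L(\eta_{k+1})\le\ell$ if $L(\eta_k)\le\ell/2$. Together with (11), this shows that the set

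$$W=\{\eta\in\mathcal N_\ell,\ |y|\le\delta'\}$$

is invariant under the scheme.

Under (1), we have $r_k\to0$. Lemma 2.1, applied first to (11) and then to (12), gives $y_k\to0$ and $L(\eta_k)\to0$. The sequence is thus relatively compact, and its cluster set is $\Theta(\Lambda')$ for some nonempty compact $\Lambda'\subset\Lambda$.

Suppose that $x_{k_i}\to\Theta(\bar\eta)$, and let $\eta(\cdot)$ be the solution of (E) starting from $\bar\eta$. Applying (ii) to the tails starting at $k_i$ shows that $\Theta(\eta(T))$ is a cluster point for each $T>0$. This proves (iii).

**(h) Avoiding the Kink.** The two maps $x\mapsto(1-\lambda_k)x+\lambda_ksZ$, $s=0,1$, take points of $\operatorname{aff}C$ into $\operatorname{aff}C$. If $\lambda_*$ is small, they are local diffeomorphisms on the region considered in (e). Preimages of null sets are therefore null. Since $\Sigma\cap\operatorname{aff}C$ is null, (iv) follows by induction on $k$. $\square$

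## 4. Attractors and Constraint Sets

### 4.1. Flows on Compact Manifolds

Scalar equations are general enough to contain all nonsingular flows.

**Theorem 4.1.** Let $X$ be a smooth vector field without zeros on a compact manifold $\mathcal M$ of dimension $m$, without boundary. Assume $(\mathscr H_{2m+1})$, and let $\mu>0$. There exist a continuous strongly convex $\phi$ and a smooth embedding $\Xi:\mathcal M\to\operatorname{ri}C\setminus S$ such that:

(i) The estimate of Theorem 3.1(ii) holds with $\Theta(\eta(t))$ replaced by $\Xi(z(t))$, for every orbit $z$ of $X$.

(ii) Let $x_0\in C$ be close enough to $\Xi(\mathcal M)$, let $\sup\lambda_k$ be small enough, and assume (1). Then every extremal sequence approaches $\Xi(\mathcal M)$. If all forward orbits of $X$ are dense, its set of cluster points is the whole of $\Xi(\mathcal M)$.

For a smooth function $\psi$ on $\mathcal M$, set

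$$\Gamma_\psi=(\psi,X\psi,\dots,X^{N-1}\psi):\mathcal M\to\mathbb R^N .$$

**Lemma 4.1.** Let $X$ be any smooth vector field on $\mathcal M$, and suppose that $\Gamma_\psi$ is an embedding. There exists $f$ such that $\Gamma_\psi$ maps orbits of $X$ to solutions of (E), and $\Gamma_\psi(\mathcal M)$ is an attractor of (E).

**Proof.** We use the coordinates of Lemma 3.1. On the submanifold $\Lambda=J\Gamma_\psi(\mathcal M)$, set

$$U_0=(\chi(X)\psi)\circ(J\Gamma_\psi)^{-1}.$$

The images of the orbits of $X$ solve (3) with $U_0$ in place of $U$. Let $\Pi$ be the nearest point map onto $\Lambda$, which is smooth near $\Lambda$. Choose $U\in C^\infty(\mathbb R^N)$ equal to $U_0\circ\Pi$ near $\Lambda$, and set $L=\frac12|\xi-\Pi\xi|^2$.

The gradient $\nabla L=\xi-\Pi\xi$ is normal to $\Lambda$ at $\Pi\xi$, whereas the vector field (3) is tangent to $\Lambda$ there. Since $U(\xi)=U(\Pi\xi)$, it follows that

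$$\frac{d}{dt}L=-\sum_j(j+1)(\xi-\Pi\xi)_j^2\le-4L .\qquad\square$$

**Proof of Theorem 4.1.** Let $N=2m+1$. By Lemma 4.1 and Theorem 3.1, applied to a ball containing $\Gamma_\psi(\mathcal M)$ in its interior, it suffices to find $\psi$ such that $\Gamma_\psi$ is an embedding. We then take $\Xi=\Theta\circ\Gamma_\psi$.

We use the transversality argument of Takens (Ref. 17). Embed $\mathcal M$ in a Euclidean space, and let $\mathcal F$ be the space of polynomials of degree at most $2N+1$. Its elements realize arbitrary jets of order $N$ at any two distinct points. Since $X$ has no zeros, $X=\partial_1$ in suitable local coordinates. Hence the linear maps

$$\psi\mapsto\Gamma_\psi(z)-\Gamma_\psi(z'),\quad z\ne z',\qquad\qquad \psi\mapsto D\Gamma_\psi(z)w,\quad |w|=1,$$

send $\mathcal F$ onto $\mathbb R^N$. For the second map, this holds because the operators $\partial_w\partial_1^{\,j}$, $0\le j<N$, are linearly independent.

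The triples $(\psi,z,z')$ annihilating the first map thus form a manifold of dimension $\dim\mathcal F+2m-N<\dim\mathcal F$. The triples $(\psi,z,w)$ annihilating the second form a manifold of still smaller dimension. Both project onto null subsets of $\mathcal F$. For any other $\psi$, the map $\Gamma_\psi$ is an injective immersion of a compact manifold, hence an embedding. $\square$

**Remark 4.1.**

(a) Consider the torus $\mathbb T^m$ with $X=\sum\omega_j\partial_{\vartheta_j}$, where the $\omega_j>0$ are rationally independent. For $\psi=\sum\cos\vartheta_j$, the map $\Gamma_\psi$ is already an embedding when $N=2m$, because the Vandermonde matrix with nodes $\pm i\omega_j$ is invertible. So, under $(\mathscr H_{2m})$, the cluster set of (RSP) can be an $m$-dimensional torus. The case $m=1$ gives the closed curve announced in the introduction.

(b) A vector field with zeros is a factor of the nonsingular field $(X,1)$ on $\mathcal M\times\mathbb T^1$, to which Theorem 4.1 applies.

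### 4.2. Classification of the Constraint Sets

It was pointed out in Ref. 2 that the multivalued field of (CGP) lacks convexity. This is exactly the obstruction to the convergence of the scheme.

**Theorem 4.2.** Let $H$ be finite-dimensional and $\mu>0$. The following properties of $C$ are equivalent:

(i) For every convex $\phi:H\to\mathbb R$ with $S\neq\emptyset$ and every $(\lambda_k)$ satisfying (1), every bounded sequence generated by (RSP) satisfies $\operatorname{dist}(x_k,S)\to0$.

(ii) The set $P_C[x-\mu\partial\phi(x)]$ is convex, for every convex $\phi:H\to\mathbb R$ and every $x\in C$.

(iii) $C$ is an affine subspace, or $\dim C\le1$.

**Proof.** Suppose that (iii) fails. Then $(\mathscr H_1)$ holds, and we apply Theorem 3.1 to $\dot u=-u$ on $B=[-1,1]$. With the attractor $\{0\}$, we obtain sequences converging to $\Theta(0)\notin S$, so (i) fails.

In the notation of that proof, $U(0)=0$, so that $\Theta(0)=z_1/2$ and $Z_0=z_1$ at this point. The set in (ii), taken at $x=z_1/2$, contains $0$ and $z_1$. It does not contain their midpoint $x$, since $x$ is not a minimizer. Hence (ii) fails too.

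Assume now (iii). Property (ii) holds because an affine image of a convex set is convex, and so is a connected subset of a line.

To prove (i), let $x_k$ be bounded, and set $z_k=P_S(x_k)$ and $w_k=|x_k-z_k|^2$. The subgradients $g_k$ are bounded, and

$$w_{k+1}\le w_k+2\lambda_k\langle v_k,x_k-z_k\rangle+O(\lambda_k^2).$$

Fix $\varepsilon>0$. By compactness, there is $a>0$ such that $\phi(x_k)-\min_C\phi\ge a$ whenever $w_k\ge\varepsilon$. For these $k$, the component $\tilde g_k$ of $g_k$ parallel to $\operatorname{aff}C$ satisfies $\langle\tilde g_k,x_k-z_k\rangle\ge a$.

If $C$ is affine, then $v_k=-\mu\tilde g_k$. If $C$ is an interval, then $v_k$ points from $x_k$ toward $z_k$, and $|v_k|\ge\min(\mu|\tilde g_k|,|x_k-z_k|)$. In both cases,

$$\langle v_k,x_k-z_k\rangle\le-\min(\mu a,\varepsilon),$$

and Lemma 2.1 gives $w_k\to0$. $\square$

**Remark 4.2.**

(a) By (7) and (8), the limit curves in Theorem 3.1 satisfy $\dot x+x=\theta Z_0$. They therefore solve the convexified inclusion

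$$\dot x+x\in\operatorname{co}P_C[x-\mu\partial\phi(x)].$$

In general, they do not solve (CGP). Along any solution of (CGP), the projection inequality and the chain rule give $\mu(d/dt)\phi(x)\le-|\dot x|^2$ almost everywhere, which rules out nonconstant periodic orbits.

(b) The attractors of Theorems 3.1 and 4.1 are local, and the objective depends on $\mu$. Our only example that fails from every initial point is the triangle of Theorem 2.2.

(c) Ruszczyński (Ref. 18) studies a variant of (RSP) with constant $\mu$, in which $g_k$ is replaced by a running average of past subgradients, and proves convergence results for it in a stochastic setting. Theorem 4.2 shows that this averaging cannot simply be omitted, even when the subgradients are exact and the objective is convex.
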